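\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,braket,dsfont,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{innercustomthm}{Theorem}
\newenvironment{customthm}[1]
  {\renewcommand\theinnercustomthm{#1}\innercustomthm}{\endinnercustomthm}
\DeclareMathOperator{\tr}{tr}
\newcommand{\id}{\mathds{1}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ud}{\mathcal{U}_d}
\newcommand{\LS}{\mathcal{L}}
\newcommand{\Av}{\mathsf{A}}
\newcommand{\G}{\mathsf{G}}
\newcommand{\so}{\mathsf{o}}
\newcommand{\spp}{\mathsf{p}}
\newcommand{\sq}{\mathsf{q}}
\newcommand{\sr}{\mathsf{r}}
\newcommand{\sg}{\mathsf{g}}
\newcommand{\sz}{\mathsf{z}}
\newcommand{\su}{\mathsf{u}}
\newcommand{\bth}{\boldsymbol{\theta}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Ansatz Independent Shadow Optimization for Every Input State:\\
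Worst-Case Guarantees for Brickwork Shallow Shadows}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Training a Variational Quantum Algorithm (VQA) normally consumes fresh copies of the input state at every function evaluation. Ansatz Independent Shadow Optimization (AISO) avoids this by reusing one set of shallow shadows, generated by logarithmic-depth brickwork circuits of random two-qubit Clifford gates. Its guarantee, however, assumes a random input state and degrades polynomially with the inverse failure probability, because the Frobenius-norm bound for these shadows was known only on average over states. In this work, we prove that at depth $\mathcal O(\log n)$ the worst-case squared shadow norm of \emph{every} traceless observable is at most $3+6/n$ times its average-case value. No unitary ensemble can achieve a constant below $3$. It follows that AISO, with its circuits and estimator unchanged, estimates $C$ function values of an observable $O$ to accuracy $\epsilon$ and with failure probability $\delta$ from $\mathcal O(\|O\|_F^2\log(C/\delta)/\epsilon^2)$ copies of an arbitrary state. We apply the result to variational state preparation and circuit synthesis.
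\end{abstract}

\section{Introduction}

Variational Quantum Algorithms (VQAs) tune the parameters of a quantum circuit with a classical optimizer. On near-term devices, a large part of their cost is the \emph{sample complexity}, the number of copies of the input state that have to be prepared. In the standard approach this grows linearly with the number of function evaluations.

Classical shadows~\cite{HKP} allow the same measurement records to serve many evaluations. Basheer, Feng, Ferrie and Li~\cite{AISO} used this in \emph{Ansatz Independent Shadow Optimization} (AISO), which trains a VQA from the shallow shadows of Bertoni et al.~\cite{Bertoni}. The measurement circuits are very simple: $\Theta(\log n)$ brickwork layers of independent two-qubit Clifford gates. The main theorem of~\cite{AISO} states that $\mathcal O(\|O\|_F^2\log(C/\delta)/(\delta\epsilon^2))$ copies suffice for $C$ evaluations, provided that the input is a pure state drawn from a $1$-design. For a $2$-design, the factor $1/\delta$ becomes $1/\sqrt\delta$.

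In practice the input is one particular state, and these statements do not cover it. The assumption comes from the theory of shallow shadows. The Frobenius-norm bound of~\cite{Bertoni} concerns the \emph{locally scrambled shadow norm}, an average over input states. This quantity is widely used as a substitute for the worst-case norm~\cite{HCY,Bertoni}, with support from numerical evidence.

In this work, we prove that the substitution is valid for every observable. The consequences can be summarized as follows.
\begin{enumerate}
\item \emph{Arbitrary inputs:} The AISO guarantee holds for every pure or mixed state, with the same circuits and the same unbiased estimator.
\item \emph{Exponentially better dependence on the confidence:} The sample complexity depends on $\delta$ only through $\log(C/\delta)$.
\item \emph{The shadow norm of each observable:} The squared worst-case norm lies between $1$ and $3+6/n$ times the squared locally scrambled norm. This implies the Frobenius-norm bound, and can be exponentially stronger, for example for local observables.
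\item \emph{An optimal constant:} The factor $3$ cannot be lowered by any unitary ensemble, of any depth.
\end{enumerate}

The paper is organized as follows. Sections~\ref{sec:related} and~\ref{sec:background} cover earlier work and background. Section~\ref{sec:main} states the main results, Section~\ref{sec:applications} gives applications, and Section~\ref{sec:optimal} shows that the constant is optimal. All proofs are in the Technical Appendix.

\section{Related Works}\label{sec:related}

For uniformly random $n$-qubit Clifford circuits, the squared shadow norm of a traceless $O$ is at most $3\|O\|_F^2$~\cite{HKP}, but such circuits need linear depth in one dimension. Bertoni et al.~\cite{Bertoni} proved an average-case analogue for logarithmic-depth brickwork and left the worst case open. Schuster, Haferkamp and Huang~\cite{SHH} obtained worst-case guarantees at logarithmic depth from approximate designs. Their estimator is biased, and its error bounds involve the trace norm of $O$.

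The closest result is due to Cho, Oh and Kim~\cite{COK}. They prove an $\mathcal O(\|O\|_F^2)$ variance bound, for all states and with an unbiased estimator, for a different ensemble: two staggered layers of uniformly random Clifford blocks on $\Theta(\log n)$ qubits. Their transfer-matrix proof uses this block structure, which also gives an efficient exact inverse channel. Other specially constructed low-depth measurements appear in~\cite{Zhang,MUB}. Our result applies to the two-qubit brickwork on which AISO is built. It also goes beyond a Frobenius-norm bound, since it determines the worst-case norm of each observable up to an optimal constant.

Brickwork circuits are now known to form relative-error unitary designs in logarithmic depth~\cite{Thabet,Li}. This does not give our theorem. As shown in~\cite{COK}, even an exponentially accurate approximate $3$-design need not admit an unbiased estimator with variance $\mathcal O(\|O\|_F^2)$.

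Our proof borrows several tools. The expression of the shadow norm through pairs of Pauli strings is from~\cite{Bertoni}. The expansion of circuit moments in permutations and domain walls is standard~\cite{ZN,HJ}, and it applies to Clifford gates because they form a $3$-design~\cite{Webb,Zhu}. Lemma~\ref{lem:peierls} adapts the wall-removal argument used for anticoncentration in~\cite{DHB}. Lemma~\ref{lem:step} is in the spirit of Nash inequalities for Markov chains~\cite{DS}.

\section{Background}\label{sec:background}

\subsection{Quantum Computing}

An $n$-qubit \emph{state} is a positive semidefinite operator $\rho$ of unit trace on $\mathbb C^{2^n}$, and an \emph{observable} is a Hermitian operator $O$. We write $\langle O\rangle_\rho=\tr(\rho O)$ and $\widetilde O=O-\tr(O)\id/2^n$. A \emph{Pauli string} is an element of $\{\id,X,Y,Z\}^{\otimes n}$. Conjugation by a Clifford unitary permutes the Pauli strings up to signs.

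\subsection{Shallow Shadows}

To generate a shadow, we draw $U$ from an ensemble $\mathcal U$, apply it to $\rho$, and measure in the standard basis. The outcome $u$ gives the unbiased estimator $\hat\rho_{U,u}=\Delta_{\mathcal U}^{-1}(U^\dag\ket u\!\bra uU)$, where
\[
\Delta_{\mathcal U}(\rho)=\E_{U\sim\mathcal U}\sum_u\bra uU\rho U^\dag\ket u\,U^\dag\ket u\!\bra uU .
\]
The \emph{state-dependent shadow norm} is defined by
\[
\|O\|_{\rho,\mathcal U}^2=\E_{U\sim\mathcal U}\sum_u\bra uU\rho U^\dag\ket u\,\langle O\rangle_{\hat\rho_{U,u}}^2 .
\]
Its maximum over $\rho$ is the \emph{shadow norm}, and its value at $\rho=\id/2^n$ is the \emph{locally scrambled shadow norm}.

\begin{theorem}[\cite{HKP}]\label{th:hkp}
Let $O_1,\dots,O_C$ be observables and $\epsilon,\delta\in(0,1)$. Suppose that $T_1\ge2\log(2C/\delta)$ and $T_2\ge(34/\epsilon^2)\max_i\|\widetilde{O_i}\|^2_{\rho,\mathcal U}$. Estimate each $\langle O_i\rangle_\rho$ by the median of $T_1$ means of $T_2$ independent single-shadow estimates. Then, with probability at least $1-\delta$, all $C$ errors are at most $\epsilon$.
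\end{theorem}

As in~\cite{Bertoni}, the ensemble $\Ud$ acts on an even number $n$ of qubits on a ring. It has $d$ layers, which alternate between the two nearest-neighbor pairings. Every gate is an independent uniformly random two-qubit Clifford gate. The result on which~\cite{AISO} relies is the following.

\begin{theorem}[\cite{Bertoni}]\label{th:bertoni}
For a suitable $d=\Theta(\log n)$, every traceless observable satisfies $\|O\|^2_{\id/2^n,\Ud}\le4\|O\|_F^2$.
\end{theorem}

\subsection{Variational Quantum Algorithms}

Given an ansatz $U(\bth)$, an input $\rho$ and an observable $O$, a VQA optimizes $\langle W_O(\bth)\rangle_\rho$, where $W_O(\bth)=U(\bth)^\dag OU(\bth)$. Note that $\|W_O(\bth)\|_F=\|O\|_F$ for every $\bth$.

\section{Shadow Optimization for Arbitrary Inputs}\label{sec:main}

\subsection{Method}

We leave the AISO protocol of~\cite{AISO} unchanged.
\begin{enumerate}
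\item Generate $T_1T_2$ shadows of $\rho$ using $\Ud$.
\item Classically optimize the median-of-means estimate $\langle\widehat{W_O}(\bth)\rangle_\rho$ computed from these shadows.
\end{enumerate}
Its analysis now rests on the following theorem.

\begin{theorem}\label{th:norm}
There are absolute constants $K_0,n_0$ such that, for all even $n\ge n_0$ and all $d\ge K_0\log n$, every state $\rho$ and every traceless observable $O$ satisfy
\[
\|O\|^2_{\rho,\Ud}\le\Big(3+\frac6n\Big)\|O\|^2_{\id/2^n,\Ud}\le\Big(3+\frac{10}n\Big)\|O\|_F^2 .
\]
\end{theorem}

The left side is a third moment of the circuit, and two things make it hard to bound. Its domain-wall expansion has negative coefficients. Also, the eigenvalues of $\Delta_{\Ud}^{-1}$ range over exponentially many scales, depending on the gaps in the support of a Pauli string. A string can have many gaps, so we cannot afford to lose even a constant factor for each of them.

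We write the third moment as a sum over pairs of Pauli strings and divide the ring into cells of length $\Theta(d)$. Three terms are the same all around the ring, and they account for the constant $3$. Every other term has places where its structure changes, and we show that each such place costs a factor $e^{-\Omega(d)}$. The main tool is a weighted Euclidean norm built from the exact second moments. No gate increases this norm, so nothing is lost on regions where the two strings agree, however many gaps they contain.

\subsection{Sample Complexity}

\begin{theorem}\label{th:aiso}
Let $n$ and $d$ be as in Theorem~\ref{th:norm}, and let $\rho$ be any $n$-qubit state. For any $\epsilon,\delta\in(0,1)$ and any fixed parameter vectors $\bth^{(1)},\dots,\bth^{(C)}$, let
\[
T_1\ge2\log\frac{2C}\delta,\qquad
T_2\ge\frac{102+204/n}{\epsilon^2}\,\max_c\big\|W_{\widetilde O}(\bth^{(c)})\big\|^2_{\id/2^n,\Ud}.
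\]
Then, with probability at least $1-\delta$, we have $|\langle W_O(\bth^{(c)})\rangle_\rho-\langle\widehat{W_O}(\bth^{(c)})\rangle_\rho|\le\epsilon$ for all $c$. In particular, $T_2\ge136\|O\|_F^2/\epsilon^2$ suffices.
\end{theorem}

For comparison, Theorem~4 of~\cite{AISO} takes $T_2\ge136m\|O\|_F^2/\epsilon^2$ with $m>1/\delta$, and its probability includes the random choice of $\rho$. Here the factor $m$ is absent and the probability is over the measurements alone.

As in Theorem~\ref{th:hkp}, the parameter vectors are fixed independently of the shadows. To cover an optimizer that chooses them adaptively, one can apply the theorem to all $C=2^{pb}$ vectors of $p$ parameters with $b$ bits each.

\section{Applications}\label{sec:applications}

\subsection{Variational Quantum State Preparation}

Here the objective is the fidelity between $U(\bth)^\dag\ket0$ and an unknown target $\rho$, so $O=\ket0\!\bra0$ and $\|O\|_F=1$. By Theorem~\ref{th:aiso}, $\mathcal O(\log(C/\delta)/\epsilon^2)$ copies suffice to select, among $C$ candidate circuits, one whose fidelity is within $2\epsilon$ of the best. This holds for each individual target, such as a given ground state or the mixed output of a noisy device. The candidates may come from different ansatzes.

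\subsection{Variational Quantum Circuit Synthesis}

For an $n$-qubit unitary $V$, let $\ket V$ be the state obtained by applying $V$ to half of a maximally entangled state. The cost of approximating $V$ by $U(\bth)$ is
\[
1-4^{-n}|\tr(U(\bth)^\dag V)|^2=1-|\langle U(\bth)|V\rangle|^2 .
\]
This is a fidelity problem on $2n$ qubits. Hence $\mathcal O(\log(C/\delta)/\epsilon^2)$ applications of $V$ suffice for $C$ evaluations, for every $V$.

\section{Optimality of the Constant}\label{sec:optimal}

The ratio between the worst case and the average case in Theorem~\ref{th:norm} cannot be improved by deeper circuits or by other gates.

\begin{theorem}\label{th:optimal}
For every $n$-qubit unitary ensemble $\mathcal U$ with invertible $\Delta_{\mathcal U}$, there are a pure state $\rho$ and a traceless observable $O\ne0$ with
\[
\|O\|^2_{\rho,\mathcal U}\ge\Big(3-\frac8{2^n+2}\Big)\|O\|^2_{\id/2^n,\mathcal U}.
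\]
\end{theorem}

\section{Conclusion and Future Direction}

We showed that, for logarithmic-depth brickwork shadows, the second moment for the worst input state is at most $3+o(1)$ times that for the average one. This removes the design assumption from AISO and makes its sample complexity logarithmic in $1/\delta$.

The result is asymptotic. Our constants $K_0$ and $n_0$ are large, and finding the best $K_0$ is an open problem. We have also addressed only the sample complexity, and make no new claim about the classical cost of applying $\Delta_{\Ud}^{-1}$. A provably efficient representation of this map, like the one known for block circuits~\cite{COK}, would be a natural next step, as would an extension to higher-dimensional lattices.

\begin{thebibliography}{99}
\bibitem{AISO} A. Basheer, Y. Feng, C. Ferrie and S. Li. Ansatz-agnostic exponential resource saving in variational quantum algorithms using shallow shadows. arXiv:2309.04754.
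\bibitem{Bertoni} C. Bertoni, J. Haferkamp, M. Hinsche, M. Ioannou, J. Eisert and H. Pashayan. Shallow shadows: Expectation estimation using low-depth random Clifford circuits. arXiv:2209.12924.
\bibitem{COK} G. Cho, C. Oh and D. Kim. Quantum state learning beyond approximate unitary designs. arXiv:2609.39994.
\bibitem{DHB} A. M. Dalzell, N. Hunter-Jones and F. G. S. L. Brand\~ao. Random quantum circuits anticoncentrate in log depth. \emph{PRX Quantum} 3, 010333 (2022).
\bibitem{DS} P. Diaconis and L. Saloff-Coste. Nash inequalities for finite Markov chains. \emph{J. Theoret. Probab.} 9, 459--510 (1996).
\bibitem{HCY} H.-Y. Hu, S. Choi and Y.-Z. You. Classical shadow tomography with locally scrambled quantum dynamics. arXiv:2107.04817.
\bibitem{HKP} H.-Y. Huang, R. Kueng and J. Preskill. Predicting many properties of a quantum system from very few measurements. \emph{Nature Physics} 16, 1050--1057 (2020).
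\bibitem{HJ} N. Hunter-Jones. Unitary designs from statistical mechanics in random quantum circuits. arXiv:1905.12053.
\bibitem{Li} Z. Li. Unstructured random circuits form unitary designs quickly. arXiv:2612.28380.
\bibitem{SHH} T. Schuster, J. Haferkamp and H.-Y. Huang. Random unitaries in extremely low depth. arXiv:2407.07754.
\bibitem{Thabet} S. Thabet, Y. Teng, R. Puig, Z. Holmes and A. Angrisani. Brickwork circuits are approximate unitary 2-designs in logarithmic depth. arXiv:2612.34759.
\bibitem{Webb} Z. Webb. The Clifford group forms a unitary 3-design. \emph{Quantum Inf. Comput.} 16, 1379--1400 (2016).
\bibitem{Zhang} Q. Zhang, Z. You, D. Qin, X. Li, J. Eisert and Y. Zhou. Constant-depth global shadow estimation. arXiv:2609.10408.
\bibitem{ZN} T. Zhou and A. Nahum. Emergent statistical mechanics of entanglement in random unitary circuits. \emph{Phys. Rev. B} 99, 174205 (2019).
\bibitem{Zhu} H. Zhu. Multiqubit Clifford groups are unitary 3-designs. \emph{Phys. Rev. A} 96, 062336 (2017).
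\bibitem{MUB} Ancilla-free log-depth circuits for mutually unbiased bases and classical shadows. arXiv:2612.23172.
\end{thebibliography}

\appendix
\section{Technical Appendix}

Here we prove Theorems~\ref{th:norm}, \ref{th:aiso} and~\ref{th:optimal}. Until Section~\ref{app:final}, $d=\lceil K_0\log n\rceil$, where $K_0$ is a large constant and $n$ is sufficiently large. The letters $K$ and $c$ denote positive absolute constants that may change from line to line. They do not depend on $K_0$ or on the parameters $\eta$ and $h$ below.

\subsection{Kernels and Weights}

We identify Pauli strings with vectors over $\mathbb F_2$. Thus $0$ is the identity string and $P+Q$ is the string proportional to the operator $PQ$. \emph{Throughout, $R$ stands for $P+Q$.} For a set $S$ of sites, $P_S$ is the restriction of $P$ to $S$, and $S^{+r}$ is the set of sites within distance $r$ of $S$.

A \emph{weight} is a nonnegative function of one string, and a \emph{kernel} is a complex function of a pair $(P,Q)$. We write $\ip ff'=\sum ff'$, and $\|f\|$ for the Euclidean norm. The operator $\Av_S$ averages a weight uniformly over $P_S$. A function is \emph{locally invariant} if it is unchanged when a single-qubit Clifford gate acts simultaneously on its arguments.

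For a gate position $g$, let $\G_g$ average a weight or a kernel over the simultaneous action of the two-qubit Clifford group at $g$. This orthogonal projection replaces a function by its mean on each orbit. Number the layers $1,\dots,d$ in the order in which they act on $\rho$, and call layer $1$ the \emph{top}. Let $\G=\G_1\cdots\G_d$, where $\G_s$ is the product of the $\G_g$ in layer $s$.

Let $\tau_0$ be the average of $\ind[P,Q\in\{\id,Z\}^{\otimes n}]$ over single-qubit Clifford gates. Put $t_0(P)=\tau_0(P,P)=3^{-|P|}$, where $|P|$ counts the nonidentity factors, and set $\tau=\G\tau_0$ and $t=\G t_0$. Then $\tau(P,Q)$ is the probability that $UPU^\dag$ and $UQU^\dag$ are both diagonal, $t(P)=\tau(P,P)$, and $\Delta_{\Ud}(P)=t(P)P$.

Write $\Delta_{\Ud}^{-1}(O)=\sum_Px_PP$, so that $x_0=0$ for traceless $O$. Summing over the measurement outcome gives, as in~\cite[Theorem~7]{Bertoni},
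\begin{equation}\label{eq:moment}
\|O\|^2_{\rho,\Ud}=\ip{\Gamma_0}\tau,\qquad
\Gamma_0(P,Q)=x_Px_Q\tr(\rho PQ),\qquad
\LS:=\|O\|^2_{\id/2^n,\Ud}=\sum_Px_P^2\,t(P).
\end{equation}
We assume $O\neq0$, so that $\LS>0$.

On one site, define the unit weights $\sz(P)=\ind[P=0]$ and $\su(P)=\frac12$. Define six unit kernels $\varphi_\mu$, each with two associated weights $e_\mu,e'_\mu$:
\[
\begin{array}{c|cccccc}
\mu&\so&+&-&\spp&\sq&\sr\\\hline
\varphi_\mu&\ind[P=Q=0]&\frac14&\frac14\chi(P,Q)&\frac12\ind[P=0]&\frac12\ind[Q=0]&\frac12\ind[R=0]\\
(e_\mu,e'_\mu)&(\sz,\sz)&(\su,\su)&(\su,\su)&(\sz,\su)&(\su,\sz)&(\su,\su)
\end{array}
\]
Here $\chi(P,Q)$ is $1$ if $P$ and $Q$ commute and $-1$ otherwise. These kernels are the six permutations of three copies, written in the Pauli basis. Call $\so,+,-$ \emph{even} and $\spp,\sq,\sr$ \emph{odd}. Distinct kernels have inner product $\frac12$ if their parities differ and $\frac14$ otherwise. On one site we also have
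\begin{equation}\label{eq:one}
\ip{\varphi_\mu}{\tau_0}=\ip\sz{t_0}=\ip\su{t_0}=1.
\end{equation}
For a labeling $\pi$ of the sites, put $\varphi_\pi=\bigotimes_i\varphi_{\pi_i}$, and define $e_\pi,e'_\pi$ likewise. For a set $F$ of sites, let $e_F$ be the product weight with factors $\sz$ on $F$ and $\su$ elsewhere.

On $m\ge2$ sites, the Clifford group has six orbits of pairs by Witt's theorem. An orbit is specified by which of $P,Q,R$ vanish and, if none does, by $\chi(P,Q)$. The six kernels $\varphi_\mu^{\otimes m}$ are invariant, and their Gram matrix has smallest eigenvalue at least $3/8$. They therefore form a basis of the invariant kernels. For $m=1$ there are five orbits and the Gram matrix has rank five, so they still span.

A gate fixes $\varphi_\mu^{\otimes2}$, $\sz^{\otimes2}$ and $\su^{\otimes2}$. For $\mu\ne\nu$, taking inner products with the basis verifies that
\begin{equation}\label{eq:rule}
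\G_g(\varphi_\mu\otimes\varphi_\nu)=
\begin{cases}
\frac25(\varphi_\mu^{\otimes2}+\varphi_\nu^{\otimes2})&\text{if the parities differ},\\[2pt]
\frac1{10}(\varphi_\mu^{\otimes2}+\varphi_\nu^{\otimes2}-\varphi_\xi^{\otimes2})+\frac15\sum_\sigma\varphi_\sigma^{\otimes2}&\text{otherwise}.
\end{cases}
\end{equation}
In the second line, $\xi$ is the third label of the same parity, and $\sigma$ runs over the three labels of the other parity. In both lines the absolute values of the coefficients sum to at most $9/10$. Similarly,
\begin{equation}\label{eq:rule2}
\G_g(\sz\otimes\su)=\G_g(\su\otimes\sz)=\tfrac25(\sz^{\otimes2}+\su^{\otimes2}).
\end{equation}

We use the following light-cone facts freely. If a function has the same tensor factor $\varphi_\mu$, $\sz$ or $\su$ on every site of an interval, then after $s$ layers it still has it on the interval shortened by $s$ at each end. The same holds for the vanishing of a string. A string that is nonzero on $S$ is mapped to one that is nonzero on $S^{+s}$. Strings that agree outside $S$ are mapped to strings that agree outside $S^{+s}$. The last fact gives
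\begin{equation}\label{eq:lip}
t(P')\le3^{|S^{+d}|}\,t(P)\qquad\text{if $P$ and $P'$ agree outside $S$},
\end{equation}
and this remains true if gates are omitted from the circuit.

\subsection{Admissible Kernels}

We need a class of kernels that contains $\Gamma_0$ and $\tau_0$ and is closed under the operations used later. Call $\Gamma$ \emph{elementary} for the weights $(\alpha,\beta)$ if $\Gamma(P,Q)$ is the value of a tensor network of the following form, whose shape does not depend on $(P,Q)$. The network consists of the operator $PQ$ and four tensors $\psi,\psi',A_P,B_Q$. The input legs of $PQ$ are joined to $\psi$ and its output legs to $\psi'$. Every other edge joins two \emph{different} tensors among the four. The Frobenius norms satisfy
\[
\|\psi\|,\|\psi'\|\le1,\qquad\|A_P\|^2\le\alpha(P),\qquad\|B_Q\|^2\le\beta(Q).
\]
A kernel is \emph{$(\alpha,\beta)$-admissible} if it is a finite sum of kernels that are elementary for weights $(\alpha_i,\beta_i)$ with $\sum_i\alpha_i\le\alpha$ and $\sum_i\beta_i\le\beta$. These kernels form a convex set that is closed under a change of sign.

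Let $E_\mu=\ket{\varphi_\mu}\!\bra{\varphi_\mu}$ on one site. On a set of sites, $E_\mu$ denotes its tensor power.

\begin{lemma}\label{lem:adm}
Let $\Gamma$ be $(\alpha,\beta)$-admissible.
\begin{enumerate}
\item[(a)] The kernel $f(P)f'(Q)\Gamma(P,Q)$ is $(|f|^2\alpha,|f'|^2\beta)$-admissible.
\item[(b)] Averaging $\Gamma,\alpha,\beta$ over the same random Clifford gate preserves admissibility.
\item[(c)] For any set $S$, both $\ind[R_S=0]\Gamma$ and $\frac12\ind[R_S\ne0]\Gamma$ are $(\alpha,\beta)$-admissible.
\item[(d)] Fixing $P_i$ and $Q_i$ to a common value in $\Gamma,\alpha,\beta$ preserves admissibility.
\item[(e)] Contracting one site of $\Gamma,\alpha,\beta$ with $\varphi_\mu,e_\mu,e'_\mu$, respectively, preserves admissibility. So does tensoring with them on a new site.
\item[(f)] On the empty set of sites, $|\Gamma|^2\le\alpha\beta$. In general, $|\ip{\varphi_\pi}\Gamma|^2\le\ip{e_\pi}\alpha\ip{e'_\pi}\beta$.
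\item[(g)] Let $E_\mu$ and $E_\nu$ act on site $i$. Then $E_\mu\Gamma$ is $(\alpha',\beta')$-admissible for some $\alpha'\in\{\alpha,\Av_i\alpha\}$ and $\beta'\in\{\beta,\Av_i\beta\}$. The same holds for $\sqrt2\,E_\nu E_\mu\Gamma$ if $\mu\ne\nu$ and $\{\mu,\nu\}\ne\{\so,\sr\}$. The choices depend only on the labels.
\end{enumerate}
\end{lemma}

\begin{proof}
For (a)--(e) it suffices to treat elementary kernels. For (a), rescale $A_P$ and $B_Q$. For (b), absorb a fixed Clifford gate into $\psi,\psi'$ and the resulting signs into $A_P,B_Q$, and then average. For (c), conjugating $PQ$ by a uniformly random Pauli string on $S$ multiplies it on average by $\ind[R_S=0]$, and this string can be absorbed into $\psi,\psi'$. The second claim in (c) follows by convexity. In (d), $P_iQ_i=\id$ becomes an edge from $\psi$ to $\psi'$.

For the contraction in (e), replace $A$ by $\frac12\sum_{P_i}A_P\otimes P_i$ if $e_\mu=\su$, and by its value at $P_i=0$ if $e_\mu=\sz$. The new squared norm is at most the contraction of $\alpha$ with $e_\mu$. Treat $B$ in the same way. For $\mu\ne\sr$, insert the new matrix factors between the legs of $\psi'$ and $\psi$ at site $i$, in the order $P_iQ_i$ for $\mu=+$ and $Q_iP_i$ for $\mu=-$. For $\mu=\sr$, take the trace of the product of the two new factors, and join $\psi$ to $\psi'$. In each case the result is the contraction with $\varphi_\mu$.

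For tensoring, it suffices to show that $\varphi_\mu$ is elementary for $(e_\mu,e'_\mu)$. Let $\psi$ and $\psi'$ be the Bell state of the site and an auxiliary qubit. For $\mu=\sr$, take the scalars $A_P=B_Q=1/\sqrt2$. Otherwise let $A_P$ be the matrix $P^T/2$ on the auxiliary qubit if $e_\mu=\su$, and the scalar $\ind[P=0]$ if $e_\mu=\sz$. Define $B_Q$ similarly. When both are matrices, their two possible orders give $\varphi_+$ and $\varphi_-$.

By repeated use of Cauchy--Schwarz, a tensor network without self-loops is bounded by the product of the Frobenius norms of its tensors. Another use of Cauchy--Schwarz for the sum over elementary kernels, together with (e), gives (f).

For (g), part (e) shows that applying $\ket{\varphi_\nu}\!\bra{\varphi_\mu}$ turns $\alpha$ into $\ket{e_\nu}\!\bra{e_\mu}\alpha$. This weight is at most $\alpha$ if $e_\mu=e_\nu=\sz$, equals $\Av_i\alpha$ if $e_\mu=e_\nu=\su$, and is at most $2\Av_i\alpha$ if $e_\mu\ne e_\nu$. The same applies to $\beta$. So each of the mismatches $e_\mu\ne e_\nu$ and $e'_\mu\ne e'_\nu$ costs a factor $\sqrt2$ in the kernel. Labels of opposite parity, other than $\{\so,\sr\}$, have overlap $\frac12$ and at most one mismatch. Distinct labels of equal parity have overlap $\frac14$. In both cases the total factor is at most $1/\sqrt2$.
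\end{proof}

Purifying $\rho$ shows that $\Gamma_0$ is $(x^2,x^2)$-admissible. Taking $\psi=\psi'=\ket{0^n}$ and $A_P=B_P=\ind[P\in\{\id,Z\}^{\otimes n}]$, and applying (b), shows that $\tau_0$ is $(t_0,t_0)$-admissible.

\subsection{Smoothing by a Constant Number of Layers}

For an integer $q\ge1$, a \emph{$q$-region} is a set $D$ of at most $100dq$ sites that is a union of at most $100q$ intervals. An \emph{$h$-layer circuit on $D$} is obtained from $h$ consecutive brickwork layers by keeping only gates inside $D$. It must keep all such gates, except possibly some that touch a set of at most $100hq$ \emph{exceptional} sites. We always take $h$ to be a multiple of four.

For a locally invariant kernel $y$ on $D$, possibly with values in a Hilbert space, put
\[
|y|_*=\max_\pi\|\ip{\varphi_\pi}y\| .
\]
By~\eqref{eq:rule}, gates inside $D$ do not increase $|y|_*$.

Let $\Pi_B$ project onto the kernels that are invariant under the Clifford group of a set $B$. Its range on $B$ has an orthonormal basis of at most six vectors, each a combination of the $\varphi_\mu^{\otimes B}$ with uniformly bounded coefficients. So there is an absolute constant $K_1>1$ such that, for any partition of $D$ into $m$ parts $B$,
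\begin{equation}\label{eq:parts}
\Big\|\bigotimes_B\Pi_B\,y\Big\|\le K_1^m|y|_* .
\end{equation}
The partition into singletons gives $\|y\|\le K_1^{|D|}|y|_*$.

\begin{lemma}\label{lem:step}
For each $\eta>0$ there is $\vartheta\in(0,1)$ such that the following holds for each fixed $h$, all sufficiently large $d$, and all $q\geq 1$. If $\G'$ is the averaging operator of two consecutive layers of an $h$-layer circuit on a $q$-region, then every locally invariant $y$ satisfies
\[
\|\G'y\|\le\|y\|^{1-\vartheta}\big(e^{\eta dq}|y|_*\big)^\vartheta .
\]
\end{lemma}

\begin{proof}
Fix an even integer $b$. Partition $D$ into singletons and intervals of length $b$, where the intervals avoid the exceptional sites and are unions of gates of the layer applied first. This can be done with $m\le|D|/b+Kbhq$ parts.

For an interval $B$, let $\G'_B$ consist of the gates of the two layers that lie inside $B$. For a singleton, let $\G'_B=\Pi_B$. All other gates can be applied afterwards, so $\|\G'y\|\le\|\bigotimes_B\G'_By\|$.

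Nearest-neighbor gates generate the Clifford group of $B$. Hence $\G'_B$ is a product of orthogonal projections whose ranges intersect in the range of $\Pi_B$. It follows that $(\G'_B)^*\G'_B\le\Pi_B+\lambda(1-\Pi_B)$ for some $\lambda<1$ depending only on $b$. Put $\kappa=K_1^{-2b}$. We may assume $\lambda>\kappa$, and we define $\vartheta$ by $\lambda=\kappa^\vartheta$.

Let $\Theta=\bigotimes_B(\Pi_B+\kappa(1-\Pi_B))$. H\"older's inequality gives
\[
\|\G'y\|\le\|\Theta^{\vartheta/2}y\|\le\|y\|^{1-\vartheta}\|\Theta^{1/2}y\|^\vartheta .
\]
Now expand $\Theta\le\bigotimes_B(\Pi_B+\kappa)$ as a sum over sets $\mathcal S$ of parts. Splitting the parts in $\mathcal S$ into singletons and using~\eqref{eq:parts}, we get
\[
\|\Theta^{1/2}y\|^2\le\sum_{\mathcal S}\kappa^{|\mathcal S|}K_1^{2(m+b|\mathcal S|)}|y|_*^2=(2K_1^2)^m|y|_*^2 .
\]
Choose $b$ large in terms of $\eta$. For large $d$ the last factor is then at most $e^{2\eta dq}$.
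\end{proof}

\begin{lemma}\label{lem:l1}
For each $\eta>0$, the following holds for all sufficiently large $h$ and then all sufficiently large $d$. Let $\G'$ be the averaging operator of an $h$-layer circuit on a $q$-region, and let $y$ be a locally invariant scalar kernel with $|y|_*\le1$. Then $\G'y=\sum_\pi w(\pi)\varphi_\pi$ for some coefficients with $\sum_\pi|w(\pi)|\le e^{\eta dq}$.
\end{lemma}

\begin{proof}
Iterate Lemma~\ref{lem:step} with parameter $\eta/4$. After $h/2$ layers, a locally invariant kernel with $|\cdot|_*\le1$ has Euclidean norm at most
\[
e^{\eta dq/4}K_1^{|D|(1-\vartheta)^{h/4}}\le e^{\eta dq/2}.
\]
Apply one half of the circuit to $y$, and the adjoint of the other half to any locally invariant $y'$. This gives $|\ip{y'}{\G'y}|\le e^{\eta dq}|y'|_*$. The claim follows by duality, because the unit ball of the norm dual to $|\cdot|_*$ is the absolutely convex hull of the $\varphi_\pi$.
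\end{proof}

\subsection{A Weighted Norm}\label{app:weighted}

Consider a circuit with strictly positive weights $\alpha,\beta$ placed at the top and $a,b$ at the bottom. A \emph{cut} divides the gates into an upper and a lower part, consistently with their causal order. At a cut, $\alpha,\beta$ denote the top weights averaged through the upper part, and $a,b$ denote the bottom weights averaged through the lower part. The number
\[
M=\sqrt{\ip\alpha a\ip\beta b}
\]
does not depend on the cut. For a kernel $\Gamma$ at the cut, define
\[
N(\Gamma)=\sum_{P,Q}|\Gamma(P,Q)|^2\sqrt{\frac{a(P)\,b(Q)}{\alpha(P)\,\beta(Q)}} .
\]

\begin{lemma}\label{lem:mono}
Move the cut down across a set of disjoint gates, and let $\Gamma'$ be the average of $\Gamma$ over these gates. Let $N$ and $N'$ refer to the old and the new cut.
\begin{enumerate}
\item[(a)] We have $N'(\Gamma')\le N(\Gamma)$.
\item[(b)] There is an absolute constant $\zeta\in(0,1/12)$ with the following property. Let $H$ be a positive function of $(P,Q)$. Suppose that on each orbit meeting the support of $\Gamma$ we have $H\le\prod_gH_g(P_g,Q_g)$, where the product is over some distinct gates with $R_g\ne0$. Suppose also that each $H_g$ equals $1-3\zeta$ on at least $3/5$ of the orbit, and $1+4\zeta$ elsewhere. Then $N'(H^{1/2}\Gamma')\le N(H^{-1/2}\Gamma)$.
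\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) is the case $H=1$ of (b). Let $\E$ be the mean over an orbit $\Omega$, which is a product of orbits of single gates. We claim that all weights $f,f'$ satisfy
\begin{equation}\label{eq:cs}
\E\big[H\sqrt{f(P)f'(Q)}\big]\le\sqrt{\E f(P)\,\E f'(Q)} .
\end{equation}
Integrating one gate at a time reduces this to a single gate. For a gate without a factor $H_g$, it is Cauchy--Schwarz.

On a gate orbit with $R_g\ne0$, consider the bilinear form $\E[v(P)v'(Q)]$ on the $L^2$ spaces of the two marginals. It has singular value $1$ on the constants, and its other singular values are at most $\frac12$. This is trivial if $P_g=0$ or $Q_g=0$. In the other two cases, it holds because the commutation graph of the $15$ nonzero strings has eigenvalues $6,1,-3$, and the anticommutation graph has eigenvalues $8,2,-2$.

By first-order perturbation of a simple singular value, inserting $H_g$ changes the norm of the form to
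\[
\E H_g+\mathcal O(\zeta^2)\le1-\zeta/5+\mathcal O(\zeta^2).
\]
There are finitely many choices for the set on which $H_g=1-3\zeta$, so one small $\zeta$ makes the norm at most $1$ in all cases. This proves~\eqref{eq:cs}.

Denote the weights at the new cut by primes. On $\Omega$, the weights $\alpha'=\E\alpha$, $\beta'=\E\beta$, $a=\E a'$ and $b=\E b'$ are constant. By~\eqref{eq:cs}, the contribution of $\Omega$ to $N'(H^{1/2}\Gamma')$ is at most $|\Omega|\,|\E\Gamma|^2\sqrt{ab/(\alpha'\beta')}$. By Cauchy--Schwarz and~\eqref{eq:cs} again,
\[
|\E\Gamma|^2\le\E\Big[\frac{|\Gamma|^2}{H\sqrt{\alpha\beta}}\Big]\,\E\big[H\sqrt{\alpha\beta}\big]
\le\sqrt{\alpha'\beta'}\;\E\Big[\frac{|\Gamma|^2}{H\sqrt{\alpha\beta}}\Big].
\]
Combining the two bounds and summing over the orbits completes the proof.
\end{proof}

\begin{lemma}\label{lem:wsmooth}
For all $\eta,K_2>0$, the following holds for all sufficiently large $h$ and then all sufficiently large $d$. Let $D$ be a $q$-region. Let $\Gamma$ be locally invariant and $(\alpha,\beta)$-admissible, and let it vanish unless $R=0$ outside $D$. Suppose that at every cut the four weights are locally invariant, and that each changes by a factor at most $e^{K_2dq}$ when its argument is changed on $D$. Then, after the cut moves down across an $h$-layer circuit on $D$, the averaged kernel satisfies $N\le e^{\eta dq}M$.
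\end{lemma}

\begin{proof}
The functions $p=\Av_Da/\Av_D\alpha$ and $p'=\Av_Db/\Av_D\beta$ depend only on the sites outside $D$. They do not change as the cut moves across gates in $D$.

Consider the cut after $2i$ layers, for $0\le i\le h/2$. Divide the strings $P$ into \emph{levels} on which $a/(\alpha p)\in[r,2r)$, where $r$ is a power of two. Divide the strings $Q$ in the same way, according to $b/(\beta p')\in[r',2r')$. These ratios lie between $e^{-2K_2dq}$ and $e^{2K_2dq}$, so there are $\mathcal O(dq)$ levels. Inserting these partitions at all $h/2+1$ cuts writes the final kernel as a sum of $\mathcal O(dq)^{h+2}\le e^{\eta dq}$ pieces.

Fix one piece, with levels $(r_i,r'_i)$. Let $\Gamma^{(i)}$ be its kernel at cut $i$, after restriction to these levels, and put
\[
y_i=\big(p(P)p'(Q)\big)^{1/4}\,\Gamma^{(i)},\qquad v_i=(r_ir_i')^{1/4}.
\]
Then $N(\Gamma^{(i)})\le2v_i^2\|y_i\|^2$. Moreover, $y_{i+1}$ is obtained from $y_i$ by applying two layers and a restriction. Regard $y_i$ as a locally invariant kernel on $D$, whose values are vectors indexed by the common value $z$ of $P$ and $Q$ outside $D$.

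We first bound $|y_i|_*$. By Lemma~\ref{lem:adm}(a,b), $\Gamma^{(i)}$ is admissible for the restrictions of $\alpha,\beta$ to the current levels. Let $m(z)=\sum_{P_D}(\alpha a)(z,P_D)$ and $m'(z)=\sum_{Q_D}(\beta b)(z,Q_D)$. On the level, $\alpha^2\le\alpha a/(r_ip)$, and similarly for $\beta$. Since $e_\pi$ and $e'_\pi$ are unit vectors, Lemma~\ref{lem:adm}(d,f) gives
\[
|\ip{\varphi_\pi}{\Gamma^{(i)}(z)}|^2\le\sqrt{\frac{m(z)\,m'(z)}{r_i\,p(z)\,r'_i\,p'(z)}} .
\]
Summing over $z$ and using Cauchy--Schwarz, we obtain
\begin{equation}\label{eq:apriori}
v_i|y_i|_*\le\sqrt M .
\end{equation}

Suppose that $v_i\|y_i\|>e^{2\eta dq}\sqrt M$ for every $i$. Then Lemma~\ref{lem:step} and~\eqref{eq:apriori} give $\|y_{i+1}\|\le e^{-\vartheta\eta dq}\|y_i\|$ at each step. We also have $v_0\|y_0\|\le K_1^{|D|}\sqrt M$ and $v_{h/2}/v_0\le2e^{2K_2dq}$. For $h$ large in terms of $\eta$ and $K_2$, these bounds imply $v_{h/2}\|y_{h/2}\|\le\sqrt M$, a contradiction.

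Thus $N(\Gamma^{(i)})\le2e^{4\eta dq}M$ for some $i$. By Lemma~\ref{lem:mono}(a), the bound persists to the last cut. The triangle inequality for $\sqrt N$ gives $N\le2e^{6\eta dq}M$ for the sum of the pieces. Replacing $\eta$ by $\eta/7$ completes the proof.
\end{proof}

\subsection{Decomposing the Shadow Norm}

Let $\ell=\lfloor d/100\rfloor$, and partition the ring into intervals of length between $\ell$ and $2\ell$, called \emph{cells}. A pair $(P,Q)$ gives each cell $B$ one of four \emph{types}:
\[
\sr:\ R_B=0;\qquad\spp:\ P_B=0\ne Q_B;\qquad\sq:\ Q_B=0\ne P_B;\qquad\sg:\ P_B,Q_B,R_B\ne0 .
\]
First split $\Gamma_0$ according to the pattern of types. In a given pattern, a \emph{front} is a boundary between adjacent cells of different types. A cell is \emph{plain} if its type is not $\sr$ and the three nearest cells on each side have the same type as it does.

Next, on each plain cell, apply the identity operator in the form
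\[
1=\sum_\mu E_\mu+\Big(1-\sum_\mu E_\mu\Big),
\]
and expand. A \emph{term} is the kernel given by one pattern and one choice among these seven operators on each plain cell. The terms sum to $\Gamma_0$.

A cell that carries $1-\sum_\mu E_\mu$ is \emph{residual}. A \emph{defect} is either a residual cell, or a pair of adjacent cells that carry $E_\mu$ and $E_\nu$ with $\mu\ne\nu$. For a given term, let
\[
k=\text{number of fronts},\qquad j=\text{number of defects},\qquad q=k+j .
\]
Place a \emph{mark} at each front, at the left end of each residual cell, and between the two cells of each other defect. A term is determined by its marks and a bounded amount of data for each mark. Hence there are at most $(Kn)^q$ terms for each $q\ge1$.

Fix a term $\Gamma$. Call $P$ \emph{compatible} if it vanishes on all cells of type $\spp$ and is nonzero on each cell of type $\sq$ or $\sg$. Let $\alpha_0(P)=x_P^2\,\ind[P\text{ is compatible}]$. Define $\beta_0$ in the same way, with $\spp$ and $\sq$ exchanged. All statements about $\alpha_0$ below have symmetric versions for $\beta_0$.

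\begin{lemma}\label{lem:term}
We can write $\Gamma=\sum_i\gamma_i\Gamma_i$ with $\sum_i|\gamma_i|\le K^q(1+1/n)$, where each $\Gamma_i$ has the following properties.
\begin{enumerate}
\item[(i)] It is $(\Av_Y\alpha_0,\Av_{Y'}\beta_0)$-admissible for some unions $Y,Y'$ of plain cells.
\item[(ii)] It has the factor $\varphi_\mu$ on each site of each cell that carries $E_\mu$.
\item[(iii)] It is supported on pairs with the prescribed types on all cells that are not plain.
\end{enumerate}
Suppose further that, for each of $r$ disjoint defects, some $E_\sigma$ is applied to all cells of that defect. Then the resulting kernel has an expansion that satisfies (i), with $\sum_i|\gamma_i|\le K^q\,2^{-\ell r/2}(1+1/n)$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:adm}(a,c), imposing compatibility, and $R=0$ on the cells of type $\sr$, gives an $(\alpha_0,\beta_0)$-admissible kernel. On every other cell $B$, it remains to multiply by $\ind[R_B\ne0]$ and to apply the chosen operator, if there is one.

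At most $6k$ of these cells are not plain. Each of them costs a factor $2$, by Lemma~\ref{lem:adm}(c). A residual cell costs at most $2\cdot7$, by parts (c) and (g).

On a cell that carries $E_\nu$, the term vanishes if $\nu\in\{\so,\sr\}$. Otherwise, the definitions give
\[
E_\nu\,\ind[R_B\ne0]=E_\nu-E_\nu E_\mu ,
\]
with $\mu=\sr$ for $\nu=\pm$, and $\mu=\so$ for $\nu\in\{\spp,\sq\}$. By Lemma~\ref{lem:adm}(g), this costs at most $1+2^{-\ell/2}$. For large $K_0$ we have $(1+2^{-\ell/2})^n\le1+1/n$, which proves the first statement.

For the second statement, note that $E_\sigma(1-\sum_\mu E_\mu)=-\sum_{\mu\ne\sigma}E_\sigma E_\mu$. In a defect of the other kind, one of the two cells carries $E_\mu$ with $\mu\ne\sigma$. So each of the $r$ defects has a cell on which only operators $E_\sigma E_\mu\ind[R_B\ne0]$ with $\mu\ne\sigma$ occur. Such an operator vanishes if $\mu\in\{\so,\sr\}$. Otherwise it costs at most $2\cdot2^{-\ell/2}$, by parts (c) and (g).
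\end{proof}

The next lemma shows that the averages $\Av_Y$ are harmless. For any sets $F$ and $Y$ in a system of $m$ sites,
\begin{equation}\label{eq:site}
\Av_Ye_F(P)=2^{-m}\prod_{i\in F}v_i,\qquad
v_i=\begin{cases}1/2&\text{if }i\in Y,\\2\cdot\ind[P_i=0]&\text{if }i\notin Y.\end{cases}
\end{equation}

\begin{lemma}\label{lem:peierls}
If $Y$ is a union of plain cells and $P$ is compatible, then $\Av_Yt(P)\le(1+1/n)\,t(P)$. In particular, $\ip{\Av_Y\alpha_0}t\le2\LS$. Moreover, $1/t(P)\le(1+1/n)2^n$ for every string $P$.
\end{lemma}

\begin{proof}
The bottom layer maps $t_0$ to $\bigotimes_g\frac45(\sz^{\otimes2}+\su^{\otimes2})$. Expanding the other layers by~\eqref{eq:rule2} gives $t=\sum_F\omega(F)e_F$, where $\omega(F)\ge0$ is a sum over \emph{histories}. A history labels each gate by $\sz$ or $\su$. The bottom labels are arbitrary, every other gate has the label of one of the two gates below it, and the top labels specify $F$.

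A \emph{wall} is a boundary between adjacent gates of one layer that have different labels. Up to a common constant, the weight of a history is a product of factors $2/5$, one for each wall below the top layer. Each wall above the bottom layer continues to a wall in the next layer down, one site to its left or right. Indeed, exactly one of its two gates differs from their shared lower gate, and that gate must agree with its other lower gate. Distinct walls have distinct continuations. So the top walls extend to nonintersecting paths that reach the bottom.

An \emph{island} of $F$ is a maximal interval $I\subseteq F$ other than the whole ring. Exchange the two labels in the region between the paths that start at the ends of $I$. This gives a valid history for $F\setminus I$, with exactly those two paths of walls removed. The operation can be reversed once the paths are known, and there are at most $2^{2(d-1)}$ pairs of paths. Therefore
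\begin{equation}\label{eq:peierls}
\omega(F)\le(4/5)^{2(d-1)}\,\omega(F\setminus I).
\end{equation}

By~\eqref{eq:site}, removing cells of type $\spp$ from $Y$ can only increase $\Av_Yt(P)$, so assume that $Y$ has none. Consider an island that meets $Y$ and has $\prod_{i\in I}v_i\ne0$. A cell adjacent to $Y$ has type $\sq$ or $\sg$, so $P$ is nonzero on it. Hence, in each direction, the island cannot pass the first cell outside $Y$. It follows that $\prod_{i\in I}v_i\le2^{4\ell}$.

Remove all islands that meet $Y$, using~\eqref{eq:peierls}. What remains is a set $F_0$ with $\Av_Ye_{F_0}=e_{F_0}$. The case in which $F$ is the whole ring contributes only if $Y$ is the whole ring. By the symmetry between the two labels, it then contributes $2^{-n}\omega(\emptyset)e_\emptyset(P)\le2^{-n}t(P)$. There are at most $n^2$ intervals, so for large $K_0$,
\[
\Av_Yt(P)\le\Big[\big(1+16^\ell(4/5)^{2(d-1)}\big)^{n^2}+2^{-n}\Big]t(P)\le(1+1/n)\,t(P).
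\]
When $Y$ is the whole ring, the argument applies to every $P$, and $\Av_Yt=2^{-n}$. This proves the last claim.
\end{proof}

\subsection{Bounding the Terms}

Fix a term $\Gamma$ with $q\ge1$. Let $X$ be the union of the cells whose type is not $\sr$. Let $J$ be the set of sites of $X$ at distance more than $3d$ from every mark. Each component of $J$, even after it is extended by $2d$ on both sides, lies in cells that all carry the same $E_\mu$.

We prove two bounds on the term. Both hold for every $\eta>0$ once $n$ is sufficiently large. In their proofs, $h$ is a constant chosen large enough for Lemmas~\ref{lem:l1} and~\ref{lem:wsmooth}. The first bound gains from the fronts.

\begin{proposition}\label{prop:front}
$|\ip\Gamma\tau|\le K^q\,e^{\eta dq-cdk}\,\LS$.
\end{proposition}

\begin{proof}
It suffices to bound each $\Gamma_i$ from Lemma~\ref{lem:term}.

\emph{Step 1: removing $J$.} Apply $E_\mu$ once more on each cell that carries it. This leaves $\Gamma_i$ unchanged. By Lemma~\ref{lem:adm}(e), it gives weights $\alpha_1,\beta_1$ for $\Gamma_i$ that have the factors $e_\mu,e'_\mu$ on these cells. They are still bounded by weights of the form $\Av_Y\alpha_0$ and $\Av_{Y'}\beta_0$. So $\ip{\alpha_1}t$ and $\ip{\beta_1}t$ are at most $2\LS$, by Lemma~\ref{lem:peierls}.

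As the kernel and its weights are averaged from the top downwards, they keep these factors on $J^{+1}$. Thus all gates that meet $J$ act trivially. By~\eqref{eq:one}, we may delete these gates and the sites of $J$ without changing any of the three pairings. From now on we work with the remaining sites and gates. We also average over single-qubit Clifford gates, which makes the kernel and its weights locally invariant and again changes no pairing.

Let $D$ consist of the remaining sites within $5d$ of a mark. This is a $q$-region. Initially $R$ is supported in $X\setminus J$, which lies within $3d$ of the marks. So the kernel is supported on pairs with $R=0$ outside $D$ throughout the circuit. We may therefore replace $\tau_0$ by $\tau_0'=\ind[R=0\text{ outside }D]\,\tau_0$, which is still $(t_0,t_0)$-admissible.

\emph{Step 2: choosing the weights.} At the bottom, take $a=b=t_0$. At the top, take
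\[
\alpha=\alpha_1+3^{-|D^{+2d}|}\,\bar\alpha,\qquad\bar\alpha=\Av_{D^{+d}}\alpha_1+\varepsilon_0 ,
\]
and define $\beta$ likewise. For a small enough constant $\varepsilon_0>0$, Eq.~\eqref{eq:lip} gives $M\le5\LS$.

The ratio $\alpha/\bar\alpha$ lies between $3^{-|D^{+2d}|}$ and $2\cdot4^{|D^{+d}|}$, and averaging preserves these inequalities. At every cut, the averaged $\bar\alpha$ does not depend on $P_D$. Together with~\eqref{eq:lip}, this shows that the weights satisfy the hypothesis of Lemma~\ref{lem:wsmooth} with an absolute constant $K_2$.

In the top $h$ layers, first apply the gates that lie in $D$ together with all their causal predecessors. They form an $h$-layer circuit on $D$. Lemmas~\ref{lem:wsmooth} and~\ref{lem:mono}(a) then show that $N\le e^{\eta dq}M$ after layer $h$.

The same argument applies to $\tau'_0$, with the circuit turned upside down. So the average $\tau'$ of $\tau_0'$ over the bottom $h$ layers satisfies
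\begin{equation}\label{eq:dual}
\sum_{P,Q}|\tau'(P,Q)|^2\sqrt{\frac{\alpha(P)\beta(Q)}{a(P)b(Q)}}\le e^{\eta dq}M ,
\end{equation}
where the weights are taken at the cut after layer $d-h$.

\emph{Step 3: tracking the fronts.} If one of the two cells at a front has type $\sr$, call it $B_1$ and put $W=R$. Otherwise one of the two has type $\spp$ or $\sq$. Call it $B_1$, and put $W=P$ or $W=Q$, respectively. Let $B_2,B_3,B_4$ be the next cells across the front. In all cases $W_{B_1}=0$ and $W_{B_2}\ne0$.

Call the front \emph{usable} if $W=R$, or if neither $B_3$ nor $B_4$ has type $\sr$. In the latter case $B_4$ is not plain, so $R_{B_4}\ne0$ on the support of the kernel by Lemma~\ref{lem:term}(iii). Every front is within $6\ell$ of a usable one. We can therefore select $k'\ge ck$ usable fronts that are more than $d$ apart.

For a selected front, scan the sites from the middle of $B_1$ in the direction of $B_2$. Define the \emph{marker} of a pair $(P,Q)$ as the first site $i$ such that $R_i\ne0$ and $W$ is nonzero at $i$ or at an earlier site of the scan. Consider any pair reachable from the support of the kernel in $s\le\ell/4$ layers. For this pair, $W$ vanishes near the start of the scan and is nonzero on $B_2^{+s}$. If $W$ is $P$ or $Q$, then $R$ is nonzero on $B_4^{+s}$, which lies beyond $B_2^{+s}$. So the marker exists and is within $7\ell$ of the front, where no gates have been deleted.

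Let $H_s$ be a product with one factor for each selected front. The factor is $1-3\zeta$ if the marker is the first site, in the order of the scan, of its gate in layer $s$. Otherwise the factor is $1+4\zeta$. A site that comes first in one layer comes second in the next. Hence
\begin{equation}\label{eq:alt}
H_sH_{s+1}=\Lambda^{k'},\qquad\Lambda=(1-3\zeta)(1+4\zeta)>1 .
\end{equation}

We check that Lemma~\ref{lem:mono}(b) applies to $H_s$. Fix an orbit of layer $s$ and a selected front. Let $g$ be the first gate of the scan such that $R_g\ne0$ and $W$ is nonzero on $g$ or on an earlier gate. This gate is the same for the whole orbit. Consider the event that $R$ is nonzero on the first site of $g$, and that $W$ is nonzero on that site or on an earlier gate. On the orbit, this event depends only on $(P_g,Q_g)$, and it forces the marker to be the first site of $g$. A uniformly random nonzero two-qubit string vanishes on a given site with probability $1/5$. So the event has probability at least $3/5$, as required.

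\emph{Step 4: conclusion.} Let $\Gamma^{[s]}$ be the kernel after layer $s$, and let $I_s=N(H_s^{1/2}\Gamma^{[s]})$ at that cut. By Lemma~\ref{lem:mono}(b) and~\eqref{eq:alt},
\[
I_{s+1}\le N\big(H_{s+1}^{-1/2}\Gamma^{[s]}\big)=\Lambda^{-k'}I_s\qquad\text{for }h\le s<\lfloor\ell/4\rfloor .
\]
Since $K^{-k}\le H_s\le K^k$, we obtain $N\le K^ke^{\eta dq-cdk}M$ after layer $\lfloor\ell/4\rfloor$. By Lemma~\ref{lem:mono}(a), the same holds after layer $d-h$. Cauchy--Schwarz and~\eqref{eq:dual} complete the proof.
\end{proof}

The second bound gains from the defects, at the price of a loss for each front.

\begin{proposition}\label{prop:defect}
$|\ip\Gamma\tau|\le K^q\,e^{\eta dq+Kdk-cdj}\,\LS$.
\end{proposition}

\begin{proof}
We work on the whole ring again. For a set $S$, define its light cone by $S_0=S$, with $S_s$ the union of the gates of layer $s$ that meet $S_{s-1}$. Call a gate of layer $s$ \emph{inner} if it meets $X_{s-1}$. The other gates avoid $X$ and can be moved above all inner gates.

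Let $d_1=\lfloor d/2\rfloor$. We can then write $\G=\G_{\rm out}\G_{\rm up}\G_{\rm low}$. Here $\G_{\rm up}$ contains the inner gates of layers $1,\dots,d_1$, and $\G_{\rm low}$ contains the remaining inner gates. Both act only on $X_d$.

\emph{Step 1: expanding the lower half.} When $\Gamma$ is averaged through the whole circuit, it keeps its factors $\varphi_\mu$ on $J$. By~\eqref{eq:one}, we may therefore replace the factors of $\tau_0$ on $J$ by these $\varphi_\mu$.

Let $D$ be the set of sites of $X_d$ within $4d$ of a mark, which is a $q$-region. In the bottom $h$ layers, the inner gates that are not contained in $D$ now act trivially. The others form an $h$-layer circuit on $D$, with exceptional sites in $X_d\setminus X_{d-h}$. The modified bottom kernel has $|\cdot|_*\le1$ on $D$, so Lemma~\ref{lem:l1} applies to it. Expand the rest of $\G_{\rm low}$ using~\eqref{eq:rule}. This gives
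\begin{equation}\label{eq:expand}
\ip\Gamma\tau=\sum_\pi w(\pi)\,\ip\Gamma{\G_{\rm out}\G_{\rm up}(\varphi_\pi\otimes\tau_0)},
\end{equation}
where $\pi$ labels $X_d$, and $\tau_0$ occupies the other sites.

Select $j'\ge cj$ defects that are more than $4d$ apart. Call a selected defect \emph{visible} in $\pi$ if $\pi$ is not constant on $S_{d_1}$, where $S$ is the union of its cells. Let $V(\pi)$ be the number of visible defects. We claim that
\begin{equation}\label{eq:visible}
\sum_\pi|w(\pi)|\,(10/9)^{V(\pi)d/3}\le e^{\eta dq}.
\end{equation}

To see this, consider one sequence of labelings in the expansion. Let $\pi^{(s)}$ be the labeling between layers $s$ and $s+1$, so that $\pi=\pi^{(d_1)}$. If $\pi^{(s)}$ is constant on $S_s$, then $\pi^{(s-1)}$ is constant on $S_{s-1}$. So for a visible defect and each $d_1<s<d-h$, two adjacent sites of $S_s$ have different labels in $\pi^{(s)}$. They do not form a gate of layer $s+1$, because the two output labels in~\eqref{eq:rule} are equal. Hence they form an inner gate of layer $s$ with unequal inputs.

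The cones of the selected defects are disjoint, so the sequence has at least $V(\pi)d/3$ gates with unequal inputs. At each such gate the absolute coefficients sum to at most $9/10$. This proves~\eqref{eq:visible}.

If a selected defect is not visible, then $\G_{\rm up}\varphi_\pi$ has a single factor $\varphi_\sigma$ on all sites of that defect. So we can apply $E_\sigma$ to $\Gamma$ on these sites without changing the pairing in~\eqref{eq:expand}. Now use the second part of Lemma~\ref{lem:term}, with $r=j'-V(\pi)$.

The kernels in that expansion are supported on $R=0$ outside $X$. After the outer and upper gates, they are supported on $R=0$ outside $X_d$, where $\tau_0(P,P)=t_0(P)$. Lemma~\ref{lem:adm}(b,d,f) and Cauchy--Schwarz therefore bound the pairing in~\eqref{eq:expand} by
\begin{equation}\label{eq:pair}
K^q\,2^{-\ell(j'-V(\pi))/2}\sqrt{Z(\alpha_0)Z(\beta_0)},\qquad
Z(f)=\max_{Y,F}\ip{\Av_Yf}{\G_{\rm out}\G_{\rm up}(e_F\otimes t_0)} .
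\end{equation}
The maximum is over unions $Y$ of plain cells and sets $F\subseteq X_d$.

\emph{Step 2: bounding $Z$.} Let $X_\spp$ be the union of the cells of type $\spp$, and put $m=|X_d|-|X_\spp|$. Let $Y_0$ be the union of the plain cells of types $\sq$ and $\sg$. Let $X'$ be the set of sites of $Y_0$ at distance more than $2d$ from all fronts. All but $Kdk$ sites of $X_d$ lie in $X'\cup X_\spp$. We show that every compatible string $P$ on $X_d$ satisfies
\begin{equation}\label{eq:two}
\Av_Y\G_{\rm up}e_F(P)\le2^{-m+Kdk},\qquad
\Av_{Y_0}\G_{\rm up}\G_{\rm low}t_0(P)\ge2^{-m-Kdk}.
\end{equation}

For the first inequality, expand $\G_{\rm up}e_F=\sum_{F'}\omega'(F')e_{F'}$ using~\eqref{eq:rule2}. Let $\partial(F')$ count the pairs of adjacent sites of $X'$ with exactly one site in $F'$. As in Lemma~\ref{lem:peierls}, these walls extend downwards to disjoint paths, and here the paths stay inside $X$. Each path accounts for at least $d_1-1$ gates with unequal inputs, at which the coefficients sum to $4/5$. Thus
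\begin{equation}\label{eq:walls}
\sum_{F'}\omega'(F')\,(5/4)^{(d_1-1)\partial(F')}\le1 .
\end{equation}

Now evaluate the product in~\eqref{eq:site} for $F'$. The sites outside $X'$ contribute at most $2^{|X_\spp|+Kdk}$. A maximal interval of $F'\cap X'$ with nonzero product contains no complete cell outside $Y$, so it contributes at most $16^\ell$. There are at most $\partial(F')+k$ such intervals. The only exception is when $F'\cap X'$ is the whole ring, and then its product is at most $1$. Since $16^\ell\le(5/4)^{d_1-1}$, Eq.~\eqref{eq:walls} gives the first inequality.

For the second inequality, fix all inner gates and make $P$ uniformly random on $Y_0$. The output string is then uniform on $X'$, where $t_0$ has mean $2^{-|X'|}\ge2^{-m}$. It vanishes on the sites of $X_\spp$ that are more than $2d$ from all fronts. Each of the remaining sites, of which there are at most $Kdk$, contributes at least $1/3$. This proves~\eqref{eq:two}.

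The outer gates avoid $X$, so they preserve compatibility and commute with $\Av_Y$ and $\Av_{Y_0}$. By~\eqref{eq:two} and Lemma~\ref{lem:peierls},
\[
Z(\alpha_0)\le e^{Kdk}\ip{\alpha_0}{\Av_{Y_0}t}\le2e^{Kdk}\LS .
\]
The same bound holds for $\beta_0$. Finally, by~\eqref{eq:visible} and~\eqref{eq:pair}, each selected defect contributes a factor $(9/10)^{d/3}$ if it is visible and $2^{-\ell/2}$ if it is not. Summing~\eqref{eq:expand} completes the proof.
\end{proof}

\subsection{Proofs of the Theorems}\label{app:final}

\begin{customthm}{3}
There are absolute constants $K_0,n_0$ such that, for all even $n\ge n_0$ and all $d\ge K_0\log n$, every state $\rho$ and every traceless observable $O$ satisfy
\[
\|O\|^2_{\rho,\Ud}\le(3+6/n)\|O\|^2_{\id/2^n,\Ud}\le(3+10/n)\|O\|_F^2 .
\]
\end{customthm}

\begin{proof}
First let $d=\lceil K_0\log n\rceil$. A term with $q=0$ has one type on the whole ring and, unless that type is $\sr$, one projection $E_\mu$. There are three cases.
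\begin{itemize}
\item Type $\sr$ contributes exactly $\sum_Px_P^2t(P)=\LS$.
\item Types $\spp$ and $\sq$ contribute nothing, because $x_0=0$.
\item For type $\sg$, only $\mu=\pm$ can contribute. The term $\Gamma$ is then a multiple of $\varphi_\mu^{\otimes n}$, so $\ip\Gamma\tau=\ip{\varphi_\mu^{\otimes n}}\Gamma$ by~\eqref{eq:one}. By Lemmas~\ref{lem:term}, \ref{lem:adm}(f) and~\ref{lem:peierls}, its modulus is at most $(1+1/n)2^{-n}\sum_Px_P^2\le(1+1/n)^2\LS$.
\end{itemize}

For $q\ge1$, fix constants $c,K$ that are valid in both propositions, and put $r=1+2K/c$. If $j\le rk$, then $k\ge q/(r+1)$, and we use Proposition~\ref{prop:front}. If $j>rk$, then $Kk-cj\le-cq/2$, and we use Proposition~\ref{prop:defect}. With the absolute constant $\eta=c/(2r+2)$, both cases give
\[
|\ip\Gamma\tau|\le K^qe^{-\eta dq}\LS .
\]
After enlarging $K$ to account for the number of terms, the terms with $q\ge1$ contribute at most $\sum_{q\ge1}(Kne^{-\eta d})^q\LS$ in total. For large $K_0$ this is at most $\LS/n$. By~\eqref{eq:moment},
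\[
\|O\|^2_{\rho,\Ud}\le\big(1+2(1+1/n)^2+1/n\big)\LS\le(3+6/n)\LS .
\]
Since $\|O\|_F^2=2^n\sum_Px_P^2t(P)^2$, Lemma~\ref{lem:peierls} also gives $\LS\le(1+1/n)\|O\|_F^2$. This proves the second inequality for $n\ge6$.

It remains to treat larger depths. We have shown that
\[
\E_U\sum_u\bra uU\rho U^\dag\ket u\bra uUAU^\dag\ket u^2\le(3+6/n)\,2^{-n}\,\E_U\sum_u\bra uUAU^\dag\ket u^2
\]
for every state $\rho$ and every traceless Hermitian $A$. In a deeper circuit, condition on the unitary $V$ formed by the additional top layers. Apply this inequality to $V\rho V^\dag$ and $VAV^\dag$, and then average over $V$. So the inequality holds at the larger depth, and we take $A=\Delta_{\Ud}^{-1}(O)$. The lower bound on $t(P)$ is preserved by the same conditioning.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:aiso}]
The traceless part of $W_O(\bth)$ is $W_{\widetilde O}(\bth)$, and its Frobenius norm is at most $\|O\|_F$. Apply Theorem~\ref{th:norm} to each $W_{\widetilde O}(\bth^{(c)})$, and insert the result into Theorem~\ref{th:hkp}. The last statement follows because $34(3+10/n)\le136$ for $n\ge10$.
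\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:optimal}]
Let $N=2^n$, let $\rho$ be a Haar-random pure state, and put $O=\Delta_{\mathcal U}(\rho-\id/N)$. This observable is traceless and nonzero. For fixed $U$ and $u$, put $y=N\bra uU\rho U^\dag\ket u$. Then $\langle O\rangle_{\hat\rho_{U,u}}=(y-1)/N$, and
\[
\E y=1,\qquad\E y^2=\frac{2N}{N+1},\qquad\E y^3=\frac{6N^2}{(N+1)(N+2)} .
\]
These moments do not depend on $U$ or $u$. Hence
\[
\frac{\E_\rho\|O\|^2_{\rho,\mathcal U}}{\E_\rho\|O\|^2_{\id/N,\mathcal U}}
=\frac{\E[y(y-1)^2]}{\E[(y-1)^2]}=\frac{3N-2}{N+2}=3-\frac8{N+2} .
\]
Some choice of $\rho$ therefore attains at least this ratio.
\end{proof}

\end{document}
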